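\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=0.75in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\hbd}{\widehat{\boldsymbol{\delta}}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bS}{\boldsymbol{S}}

\title{A Short Proof of Incentive Compatibility in\\ Two-Stage Repeated Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Satchidanandan and Dahleh on two-stage repeated stochastic games with finitely many types. Under their mechanism, truth-telling is a Dominant Strategy Non-Bankrupting Equilibrium (DNBE), maximizes social welfare, and is individually rational when marginal contributions are nonnegative. The proof averages one inequality that holds on every day. The original definition of truthfulness also permits lies on a set of days of density zero. Some such strategies are bankrupting, so the equilibrium and individual rationality claims are false for them. We prove these claims for all the others.
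\end{abstract}

\section{Introduction}

Electricity markets commit resources a day before delivery, when a participant may know only the distribution of its costs. The costs realize later, and the operator then adjusts its decision. A participant can misreport both the distribution and the realization. Since the market runs daily, it can also adapt its reports to everything that it has seen.

Satchidanandan and Dahleh \cite{SD} model this situation as a two-stage repeated stochastic game. Their mechanism supplements a Vickrey-Clarke-Groves (VCG) payment with penalties for bids whose frequencies disagree with the announced distributions. Their main theorem says that truth-telling is a best response to all opponents who avoid bankruptcy, that it is individually rational if no player's presence lowers the optimal welfare, and that it is efficient. The proof studies a set of couplings of true and reported types, bounds the welfare over this set using randomized decision rules, and argues that the empirical distributions approach the set.

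We prove the theorem without any of these three steps. On each day, the gain from a lie is at most the difference of two welfare terms. One depends only on the bids. The other depends only on the player's true type and the \emph{other} players' bids. The relation between a player's type and its own bid, which is what the couplings describe, therefore never has to be examined. Both terms can be averaged over time one coordinate at a time, and the result is the VCG bound. The only outside tools are the Azuma-Hoeffding inequality, the Borel-Cantelli lemma, and the strong law of large numbers.

Two points about scope should be made at the outset. First, we take the type space to be finite, as the proof in \cite{SD} implicitly does. We show afterwards that our argument also covers countable type spaces if valuations and costs are bounded. Secondly, \cite{SD} calls a strategy truthful even if it lies on a set of days of density zero. If read as claims about \emph{every} such strategy, the equilibrium and individual rationality statements are false. We prove them for exact truth-telling and for every other truthful strategy for which they are true.

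Section \ref{sec:model} sets up the game, and Section \ref{sec:proof} contains the mechanism, the theorem, and its entire proof. Section \ref{sec:scope} examines the two points above, and Section \ref{sec:dr} specializes the theorem to demand response. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusion} closes with a summary.

\noindent\textbf{Notation:} Boldface letters are profiles, hats mark bids, and the subscript $-i$ omits player $i$. For a profile $\boldsymbol{\eta}$ of distributions, $\E_{\boldsymbol{\eta}}\varphi$ is the mean of $\varphi$ under $\eta_1\times\dots\times\eta_n$. For real sequences, we write
\[
x(l)\approx y(l)\qquad\text{if}\qquad \lim_{L\to\infty}\frac1L\sum_{l=1}^L\big(x(l)-y(l)\big)=0 .
\]

\section{Problem Formulation}\label{sec:model}

The model and definitions are those of \cite{SD}. There are $n$ players, a finite type space $\Delta$, and a set $\Theta$ of probability mass functions on $\Delta$, called supertypes. An outcome is a pair $o=(o_1,o_2)\in\mathcal{O}_1\times\mathcal{O}_2$ of first- and second-stage decisions. It is worth $v_i(t,o)\in\mathbb{R}$ to player $i$ of type $t$ and costs the planner $c(o)\in\mathbb{R}$. Its welfare at the type profile $\dd\in\Delta^n$ is
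\[
w(\dd,o):=\sum_{j=1}^n v_j(d_j,o)-c(o).
\]
A decision rule is a pair $g_1:\Theta^n\to\mathcal{O}_1$, $g_2:\Theta^n\times\Delta^n\to\mathcal{O}_2$. The planner uses a rule $(g_1^*,g_2^*)$ that attains, for every $\boldsymbol{\eta}\in\Theta^n$,
\begin{equation}\label{eq:W}
W^*(\boldsymbol{\eta}):=\max_{g_1,g_2}\ \E_{\dd\sim\boldsymbol{\eta}}\, w\big(\dd,(g_1(\boldsymbol{\eta}),g_2(\boldsymbol{\eta},\dd))\big).
\end{equation}
The corresponding optimum without player $i$ is $W^*(\boldsymbol{\eta}_{-i})$.

Player $i$ has a private supertype $\theta_i$, and on day $l=1,2,\dots$ it privately observes a type $\delta_i(l)\sim\theta_i$. Types are independent across players and days.

\subsection{Strategies and truthful strategies}

A strategy $S_i$ assigns to each $\theta_i$ a supertype bid $\widehat\theta_i\in\Theta$, submitted once, and a policy for the daily bids $\widehat\delta_i(l)\in\Delta$. The policy may depend on the first-stage outcome, the player's types up to day $l$, its earlier bids, the earlier second-stage outcomes, and independent private randomness. Given $\hbt$, we abbreviate
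\[
o(\dd):=\big(g_1^*(\hbt),g_2^*(\hbt,\dd)\big),
\]
so that the outcome on day $l$ is $o(\hbd(l))$. ``Almost surely'' refers to the types and the private randomness together.

\begin{definition}\label{def:truthful}
A strategy of player $i$ is \emph{truthful} if it always bids $\widehat\theta_i=\theta_i$ and, for each supertype and first-stage outcome, there is a deterministic \emph{exceptional set} $\mathcal{L}$ of days such that $\widehat\delta_i(l)=\delta_i(l)$ for $l\notin\mathcal{L}$ and $N(L):=|\mathcal{L}\cap\{1,\dots,L\}|$ satisfies $N(L)/L\to0$. \emph{Exact truth-telling} is the case $\mathcal{L}=\emptyset$.
\end{definition}

\subsection{Payments and utilities}

If player $i$ pays $p_{i,l}$ on day $l$, then its utility and the long-term welfare under a strategy profile $\bS$ are
\[
u_i(\bS):=\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\Big[v_i\big(\delta_i(l),o(\hbd(l))\big)-p_{i,l}\Big],
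\qquad
q(\bS):=\liminf_{L\to\infty}\frac1L\sum_{l=1}^L w\big(\bd(l),o(\hbd(l))\big).
\]
Both are random variables, and their dependence on $\bt$ is suppressed.

\subsection{Dominant Strategy Non-Bankrupting Equilibrium}

\begin{definition}\label{def:nb}
A strategy $S_i$ is \emph{non-bankrupting} if $u_i(S_i,\bS_{-i})>-\infty$ almost surely for every $\bS_{-i}$ and every $\bt$. A profile is non-bankrupting if all its components are.
\end{definition}

\begin{definition}
A non-bankrupting profile $\boldsymbol{T}$ is a \emph{DNBE} if $u_i(T_i,\bS_{-i})\ge u_i(S_i,\bS_{-i})$ almost surely for every $i$, every $\bt$, every strategy $S_i$, and every non-bankrupting $\bS_{-i}$.
\end{definition}

\section{Efficiency and Incentive Compatibility of the Mechanism}\label{sec:proof}

The payment rule of \cite{SD} is $p_{i,l}:=p_i^F+p_{i,l}^S$, with one term for each stage.

\subsection{First-stage payment}

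The first term is the VCG payment computed from the supertype bids:
\begin{equation}\label{eq:pF}
p_i^F:=W^*(\hbt_{-i})-\E_{\dd\sim\hbt}\Big[\sum_{j\ne i}v_j(d_j,o(\dd))-c(o(\dd))\Big].
\end{equation}

\subsection{Second-stage payment}

For $\varphi:\Delta^n\to\mathbb{R}$ and a distribution $\eta$ on $\Delta$, let
\[
(A_j^{\eta}\varphi)(\dd):=\sum_{t\in\Delta}\eta(t)\,\varphi(t,\dd_{-j})
\]
be the result of averaging out coordinate $j$. Define the discrepancy of player $j$ by
\begin{equation}\label{eq:D}
D_j(\varphi,L):=\frac1L\sum_{l=1}^L\big(\varphi-A_j^{\widehat\theta_j}\varphi\big)(\hbd(l)).
\end{equation}
The \emph{tests} of player $j$ are the indicators $\varphi(\dd)=\one_{\{d_j=t\}}$ for $t\in\Delta$ and $\varphi(\dd)=\one_{\{\dd=\ee\}}$ for $\ee\in\Delta^n$. Their discrepancies are exactly the two statistics of \cite{SD}:
\[
\widehat f_{j,t}(L)=\frac1L\sum_{l=1}^L\one_{\{\widehat\delta_j(l)=t\}}-\widehat\theta_j(t),
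\qquad
\widehat h_{j,\ee}(L)=\frac1L\sum_{l=1}^L\Big[\one_{\{\hbd(l)=\ee\}}-\widehat\theta_j(e_j)\one_{\{\hbd_{-j}(l)=\ee_{-j}\}}\Big].
\]
Fix windows $r(l)>0$ and penalties $J_p(l)\ge0$ such that, for some $\gamma>0$,
\begin{equation}\label{eq:rJ}
r(l)\to0,\qquad r(l)\ge\sqrt{\frac{\ln(2l^{1+\gamma})}{2l}}\ \text{ for all large } l,\qquad \frac{J_p(l)}{l}\to\infty .
\end{equation}
Let $E_i(l)$ be the event that $|D_i(\varphi,l)|\ge r(l)$ for some test $\varphi$ of player $i$. The second term of the payment is
\begin{equation}\label{eq:pS}
p_{i,l}^S:=v_i\big(\widehat\delta_i(l),o(\hbd(l))\big)-\E_{\dd\sim\hbt}\,v_i(d_i,o(\dd))+J_p(l)\one_{E_i(l)} .
\end{equation}
We say that player $i$ \emph{passes} if $E_i(l)$ occurs for only finitely many $l$.

\subsection{Guarantees of the mechanism}

\begin{theorem}\label{thm}
Let $\Delta$ be finite, and let the payments be given by \eqref{eq:pF}--\eqref{eq:pS}.
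\begin{enumerate}
\item Every non-bankrupting truthful profile is a DNBE. A truthful strategy is non-bankrupting whenever its exceptional sets satisfy
\begin{equation}\label{eq:sparse}
\limsup_{L\to\infty}\frac{N(L)}{L\,r(L)}<1 .
\end{equation}
In particular, exact truth-telling by all players is a DNBE.
\item If $W^*(\boldsymbol{\eta})\ge W^*(\boldsymbol{\eta}_{-i})$ for all $i$ and all $\boldsymbol{\eta}\in\Theta^n$, then a non-bankrupting truthful strategy almost surely earns a nonnegative utility against arbitrary strategies of the other players.
\item Under every truthful profile $\bS$, $q(\bS)=W^*(\bt)$ almost surely.
\end{enumerate}
\end{theorem}

Parts 1 and 2 of \cite[Theorem 1]{SD} do not require the truthful strategies to be non-bankrupting. The requirement discards no valid case: by definition, a strategy that violates it belongs to no DNBE and has utility $-\infty$ with positive probability for some $(\bS_{-i},\bt)$. Section \ref{sec:scope} shows that such truthful strategies exist.

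\begin{proof}
Fix $\bt$, a player $i$, and a strategy profile $\bS$. This fixes $\hbt$. Let
\[
\zz(l):=\big(\delta_i(l),\hbd_{-i}(l)\big)
\]
be the day's bid profile with player $i$'s bid replaced by its true type. We need two averaging facts. The first follows from the independence of the types, and the second from the tests.

\begin{lemma}\label{lem:types}
For each $\varphi:\Delta^n\to\mathbb{R}$, the sums $M_L:=\sum_{l=1}^L(\varphi-A_i^{\theta_i}\varphi)(\zz(l))$ satisfy $M_L/(L\,r(L))\to0$ almost surely. In particular, $\varphi(\zz(l))\approx(A_i^{\theta_i}\varphi)(\zz(l))$ almost surely.
\end{lemma}
\begin{proof}
The type $\delta_i(l)$ is independent of the pair consisting of the history before day $l$ and $\hbd_{-i}(l)$. Hence $(M_L)$ is a martingale with $M_0=0$ and increments bounded in absolute value by some $C>0$. For any such martingale and $x>0$, the maximal Azuma-Hoeffding inequality \cite{Hoeffding,Azuma,Pinelis} states that
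\begin{equation}\label{eq:azuma}
\mathbb{P}\Big(\max_{L\le m}|M_L|\ge x\Big)\le2e^{-x^2/(2mC^2)} .
\end{equation}
With $m=2^k$ and $x=\varepsilon\sqrt{k2^k}$, the bound is summable in $k$ for every $\varepsilon>0$. By the Borel-Cantelli lemma, $\max_{L\le 2^k}|M_L|/\sqrt{k2^k}\to0$ almost surely. Taking $k=\lceil\log_2L\rceil$ gives $M_L/\sqrt{L\ln L}\to0$, and \eqref{eq:rJ} yields both claims.
\end{proof}

\begin{lemma}\label{lem:bids}
On every sample path on which all players pass, $\varphi(\hbd(l))\approx\E_{\hbt}\varphi$ for every $\varphi:\Delta^n\to\mathbb{R}$.
\end{lemma}
\begin{proof}
By linearity, $D_j(\varphi,L)=\sum_{\ee}\varphi(\ee)\widehat h_{j,\ee}(L)\to0$ for every $j$ and every $\varphi$. Writing $A_j=A_j^{\widehat\theta_j}$ and using this for $j=1,\dots,n$ in turn,
\[
\varphi(\hbd(l))\approx(A_1\varphi)(\hbd(l))\approx(A_2A_1\varphi)(\hbd(l))\approx\dots\approx(A_n\cdots A_1\varphi)(\hbd(l))=\E_{\hbt}\varphi .\qedhere
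\]
\end{proof}

\emph{Utilities.} Define player $i$'s gain on day $l$ as
\[
a(l):=v_i\big(\delta_i(l),o(\hbd(l))\big)-v_i\big(\widehat\delta_i(l),o(\hbd(l))\big).
\]
It is bounded because $\Delta$ is finite. The expectations in \eqref{eq:pF} and \eqref{eq:pS} add up to $W^*(\hbt)$, so the player's net payoff on day $l$ is $W^*(\hbt)-W^*(\hbt_{-i})+a(l)-J_p(l)\one_{E_i(l)}$. Finitely many penalties do not affect the long-term average, whereas a penalty on day $L$ lowers the $L$-day average by $J_p(L)/L\to\infty$. Therefore
\begin{equation}\label{eq:u}
u_i(\bS)=
\begin{cases}
W^*(\hbt)-W^*(\hbt_{-i})+\displaystyle\liminf_{L\to\infty}\frac1L\sum_{l=1}^La(l)&\text{if player $i$ passes,}\\
-\infty&\text{otherwise.}
\end{cases}
\end{equation}
This applies to every player, so a strategy is non-bankrupting exactly when it almost surely passes for all opponents and all $\bt$. We compare \eqref{eq:u} with the constant
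\[
B_i:=W^*(\theta_i,\hbt_{-i})-W^*(\hbt_{-i}),
\]
which does not depend on $S_i$.

\emph{Truth-telling earns $B_i$.} Let $S_i$ be truthful and $\bS_{-i}$ arbitrary. Then $\widehat\theta_i=\theta_i$ and $a(l)=0$ for $l\notin\mathcal{L}$, so $u_i(\bS)=B_i$ whenever player $i$ passes. If $S_i$ is non-bankrupting, this happens almost surely, which proves part 2.

Next, let $\varphi$ be one of the finitely many tests of player $i$. Replacing $\hbd(l)$ by $\zz(l)$ leaves $A_i^{\theta_i}\varphi$ unchanged. It changes $\varphi$ only if $l\in\mathcal{L}$, and then by at most $1$. Thus
\[
\frac{|D_i(\varphi,L)|}{r(L)}\le\frac{|M_L|+N(L)}{L\,r(L)} .
\]
Under \eqref{eq:sparse}, Lemma \ref{lem:types} shows that the right side is almost surely below $1$ for all large $L$. Hence player $i$ passes, and $S_i$ is non-bankrupting.

\emph{No strategy earns more than $B_i$.} Now let $S_i$ be arbitrary and $\bS_{-i}$ non-bankrupting. The opponents almost surely pass, and $u_i(\bS)=-\infty$ unless player $i$ does too. We may therefore work on the event that all players pass. Put
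\[
F(\dd):=w(\dd,o(\dd)),\qquad G(\dd):=\max_{\ee\in\Delta^n}w(\dd,o(\ee)).
\]
Then $\E_{\hbt}F=W^*(\hbt)$. All the outcomes $o(\ee)$ have the same first-stage component. So $G$ is the welfare of a feasible decision rule: choose that component, observe $\dd$, and take the recourse action of a maximizing $o(\ee)$. By \eqref{eq:W}, $\E_{\boldsymbol{\eta}}G\le W^*(\boldsymbol{\eta})$ for every $\boldsymbol{\eta}\in\Theta^n$.

The profiles $\zz(l)$ and $\hbd(l)$ differ only in coordinate $i$. Hence, on every day,
\begin{equation}\label{eq:daily}
a(l)=w\big(\zz(l),o(\hbd(l))\big)-F(\hbd(l))\ \le\ G(\zz(l))-F(\hbd(l)).
\end{equation}
Lemma \ref{lem:bids} gives $F(\hbd(l))\approx W^*(\hbt)$. Since $A_i^{\theta_i}G$ ignores coordinate $i$, Lemma \ref{lem:types} followed by Lemma \ref{lem:bids} gives, almost surely,
\begin{equation}\label{eq:G}
G(\zz(l))\approx(A_i^{\theta_i}G)(\zz(l))=(A_i^{\theta_i}G)(\hbd(l))\approx\E_{(\theta_i,\hbt_{-i})}G\le W^*(\theta_i,\hbt_{-i}).
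\end{equation}
Averaging \eqref{eq:daily} and substituting in \eqref{eq:u} yields $u_i(\bS)\le B_i$ almost surely. A non-bankrupting truthful strategy almost surely earns this same constant, so part 1 follows.

\emph{Efficiency.} If all players are truthful, then $\hbt=\bt$, and $\hbd(l)=\bd(l)$ outside a set of density zero. By boundedness and the strong law of large numbers, $w(\bd(l),o(\hbd(l)))\approx F(\bd(l))\approx W^*(\bt)$ almost surely. This is part 3.
\end{proof}

\section{The Role of the Hypotheses}\label{sec:scope}

Nothing in this section is used in the proof of Theorem \ref{thm}.

\subsection{Truthful strategies that are bankrupting}

Let $r$ and $J_p$ be any sequences satisfying \eqref{eq:rJ}. Take $\Delta=\{0,1\}$, let $\Theta$ consist of the point mass at $0$, and let all valuations and costs vanish. Define $\mathcal{L}$ recursively by $N(0)=0$ and
\[
l\in\mathcal{L}\iff N(l-1)<l\,r(l).
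\]
Let player $i$ bid $1$ on the days in $\mathcal{L}$ and its true type on all other days. Considering the last lie up to day $L$ shows that $N(L)\le1+\max_{l\le L}l\,r(l)$. Since $r(l)\to0$, we have $N(L)/L\to0$, and the strategy is truthful. However, on each of the infinitely many days $l\notin\mathcal{L}$,
\[
\widehat f_{i,1}(l)=N(l-1)/l\ge r(l).
\]
By \eqref{eq:u}, the player's utility is $-\infty$. Thus parts 1 and 2 cannot hold for all the strategies of Definition \ref{def:truthful}, whichever admissible windows are used.

If $l\,r(l)$ is nondecreasing, as it is when the lower bound in \eqref{eq:rJ} is an equality for all $l$, this example has $\limsup N(L)/(L\,r(L))=1$. So the strict inequality in \eqref{eq:sparse} cannot be replaced by a weak one.

\subsection{Countable type spaces}

Theorem \ref{thm} remains true for countable $\Delta$ if the $v_j$ and $c$ are bounded. Here $E_i(l)$ is the event that the supremum of $|D_i(\varphi,l)|$ over all tests is at least $r(l)$. Restrict both lemmas to bounded $\varphi$. Apart from boundedness, finiteness was used in three places.

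\begin{enumerate}
\item \emph{The sum in Lemma \ref{lem:bids}.} The function $\widehat h_{j,\cdot}(L)$ is a difference of two probability mass functions on $\Delta^n$. Let $K\subset\Delta$ be finite. Since every $\widehat f_{k,t}(L)$ tends to $0$, each of the two gives the complement of $K^n$ a mass whose limit superior is at most $\sum_k\widehat\theta_k(\Delta\setminus K)$. This can be made arbitrarily small, and $\widehat h_{j,\ee}(L)\to0$ on $K^n$. Hence $\sum_{\ee}|\widehat h_{j,\ee}(L)|\to0$, as the lemma requires.

\item \emph{Passing all tests at once.} Apply Lemma \ref{lem:types} to the vector of all tests of player $i$, which is an $\ell^2$-valued function of norm $\sqrt2$. Inequality \eqref{eq:azuma} holds for martingales in a separable Hilbert space, with the norm in place of the absolute value \cite[Theorem 3.5]{Pinelis}. The same proof gives $\|M_L\|/(L\,r(L))\to0$, and hence convergence uniformly over the tests.

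\item \emph{The maximum defining $G$.} Replace it by a supremum. Choosing an $\varepsilon$-maximizer for each $\dd$ gives $\E_{\boldsymbol{\eta}}G\le W^*(\boldsymbol{\eta})+\varepsilon$ for every $\varepsilon>0$.
\end{enumerate}

Boundedness cannot simply be dropped. Take one player, one outcome, $\Delta=\{0,1,2,\dots\}$, $v_1(t,o)=-t$, $c=0$, and the point mass at $0$ as the only supertype. Bidding $4^k$ on day $2^k$ and the true type otherwise satisfies \eqref{eq:sparse}, so the player passes. Since $a(2^k)=4^k$, its utility is $+\infty$ by \eqref{eq:u}, while that of exact truth-telling is finite.

\section{Application to Demand Response Markets}\label{sec:dr}

Consider a version of the market in \cite{SD} with a fixed daily shortage $s\ge0$ and finitely many cost parameters. The operator chooses curtailments $x_i\ge0$ with $\sum_ix_i\le s$ and buys the remainder at cost $c_s(s-\sum_ix_i)$. Provider $i$ incurs the cost $c_i(x_i,\delta_i(l))$, where $c_i(0,\cdot)=0$. Suppose that all costs are continuous in the quantities, so that an optimal rule exists.

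This is a game of the above form with $v_i=-c_i$. The hypothesis of part 2 holds because $x_i=0$ is always allowed. Exact truth-telling is therefore an individually rational DNBE that minimizes the long-term social cost. Each provider then earns $B_i=W^*(\bt)-W^*(\bt_{-i})$, the expected saving due to its participation.

\section{Related Work}\label{sec:related}

The model, the mechanism, the equilibrium notion, and the theorem are due to Satchidanandan and Dahleh \cite{SD}, who build on their work on storage markets \cite{Storage}. The demand response paper \cite{DR} invokes the theorem without reproving it, and we know of no other proof. Several of our ingredients come from \cite{SD}. Formula \eqref{eq:u} is essentially its utility decomposition. The martingale of our Lemma \ref{lem:types} is used there to show that an honest player avoids penalties, and we add a standard dyadic argument to leave room for occasional lies. Our Lemma \ref{lem:bids} is equivalent to its Lemma 2, whose proof omits the argument that certain limits exist. Working with $\approx$ removes the need for that argument.

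The main difference is that \eqref{eq:daily} and \eqref{eq:G} replace the whole coupling argument. They also repair it. Inequality (27) of the arXiv version of \cite{SD} asserts that
\[
\E\,w\big((\delta_i,\hbd_{-i}),o(\hbd)\big)\le W^*(\theta_i,\hbt_{-i})
\]
for every coupling of $\delta_i\sim\theta_i$ with $\hbd\sim\widehat\theta_1\times\dots\times\widehat\theta_n$. This can fail when $\delta_i$ is correlated with $\hbd_{-i}$. For example, let two players have values uniform on $\{0,1\}$ for one item, and let $\hbt=\bt$. Giving the item to player 2 if it bids $1$, and to player 1 otherwise, is optimal, with $W^*=3/4$. The coupling $\delta_1=1-\widehat\delta_2$ nevertheless makes the left side equal to $1$. Such correlation cannot persist in actual play, and the use of Lemma \ref{lem:types} in \eqref{eq:G} is what rules it out.

The comparison with a player's marginal contribution is the classical argument of Vickrey, Clarke, and Groves \cite{Vickrey,Clarke,Groves}. Its one-shot two-stage form goes back to Ieong, So, and Sundararajan \cite{ISS}, and \cite{SMR} is a recent two-stage VCG design for electricity markets. Jackson and Sonnenschein \cite{JS} discipline reports across many decisions by constraining their frequencies. Escobar and Toikka \cite{ET} test each player's reports conditionally on those of the others, in a model with known Markov type processes and no transfers. The ideas behind both of our lemmas appear in their work: an honest player passes such tests whatever the others do, and reports that all pass have nearly product frequencies. Cs\'oka \cite{Csoka} also lets players report their distributions, and obtains guaranteed expected utilities under a different mechanism and solution concept.

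\section{Conclusion}\label{sec:conclusion}

We have derived the guarantees of the Satchidanandan-Dahleh mechanism, for finite type spaces and for countable ones with bounded valuations and costs, from a comparison with one number. A non-bankrupting truthful strategy earns the marginal contribution $B_i$ against any opponents. Averaging the daily inequality \eqref{eq:daily} shows that no strategy earns more against non-bankrupting opponents. The only truthful strategies left out of the incentive guarantees are those for which the guarantees are false.

\end{document}
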